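# Optimal Affine Linearizations of the Tensor Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Du and Zhang reduced the search for positive eigenvalues of a tensor quadratic eigenvalue complementarity problem of order $m$ and dimension $n$ to a tensor eigenvalue complementarity problem of dimension $2n$. We study how far this dimension can be lowered by reductions which, like theirs, keep the order, depend affinely on the (scaled) data, and recover eigenvectors by a fixed linear map. For matrices, $2n$ is optimal. For every fixed $m\ge3$, the optimal dimension is $3n/2+o(n)$. For $n\ge5$, no order allows a dimension below $\lceil4n/3\rceil+1$, and $\lceil4n/3\rceil+2$ suffices when $m\ge n^3$.

**Key words:** *tensor quadratic eigenvalue complementarity problem, linearization, lower bound*

**Mathematics Subject Classification:** *15A69, 15A22, 90C33*

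## 1 Introduction

For matrices $A,B,C\in\mathbb R^{n\times n}$, the quadratic eigenvalue complementarity problem (QEiCP) of Seeger [11] asks for a scalar $\lambda$ and a vector $x\ne0$ with
$$0\le x\perp(\lambda^2A+\lambda B+C)x\ge0.$$
Brás, Iusem and Júdice [2] reduced it to problems of dimension $2n$ that are linear in $\lambda$. Li, Du and Zhang [8] extended both the problem and the reduction to tensors.

To describe this extension, let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m\ge2$ and dimension $n$. We write $d=m-1$, $J_n=\{1,\dots,n\}$ and $|x|=\mathbf 1_n^Tx$. For $\mathcal M\in\mathbb R^{[m,n]}$, the vector $\mathcal Mx^d$ has components $\sum m_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$, and we put
$$\mathrm{SOL}(\mathcal M)=\{x\ne0:\ x\ge0,\ \mathcal Mx^d\ge0,\ x^T\mathcal Mx^d=0\}.$$
Let $\Theta=(\mathbb R^{[m,n]})^3$. For $\theta=(\mathcal A,\mathcal B,\mathcal C)\in\Theta$, the tensor quadratic eigenvalue complementarity problem (TQEiCP) asks for $(\lambda,x)$ with
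$$x\in\mathrm{SOL}(\mathcal Q_\theta(\lambda)),\qquad \mathcal Q_\theta(\lambda)=\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C.\tag{1.1}$$
For $\mathcal D,\mathcal G\in\mathbb R^{[m,N]}$, the tensor eigenvalue complementarity problem (TEiCP) [10] asks for $(\lambda,z)$ with
$$z\in\mathrm{SOL}(\lambda\mathcal D-\mathcal G).\tag{1.2}$$

The central step of [8] identifies the solutions of (1.1) having $\lambda>0$ with those of a problem (1.2) with $N=2n$. Replacing $\mathcal B$ by $-\mathcal B$ handles $\lambda<0$. Is it necessary to double the dimension? If not, how much can be saved?

We answer these questions for *affine linearizations* (Definition 2.1). In such a reduction, $\mathcal D$ and $\mathcal G$ have order $m$ and are affine functions of $\theta$, and $x$ is a fixed linear function of $z$. Let $N(m,n)$ be the least possible dimension when the data are scaled to have entries in $(-1,1)$. We prove that
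$$N(2,n)=2n,\tag{1.3}$$
$$\tfrac32n-n^{1-1/m}\le N(m,n)\le\lceil\tfrac32n\rceil+1\qquad(m\ge3),\tag{1.4}$$
$$\lceil\tfrac43n\rceil+1\le N(m,n)\le\lceil\tfrac43n\rceil+2\qquad(n\ge5,\ m\ge n^3).\tag{1.5}$$
The lower bound in (1.5) holds for every $m$. Thus the dimension in [8] can be lowered whenever $m\ge3$ and $n\ge4$. The best asymptotic factor is $3/2$ for a fixed order $m\ge3$, and $4/3$ over all orders.

Section 2 gives definitions and earlier results. Section 3 constructs the smaller linearizations, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We first specify the reductions under study.

**Definition 2.1.** Let $\Omega\subseteq\Theta$ be open. An *affine linearization of dimension $N$ on $\Omega$* consists of two affine maps $\theta\mapsto\mathcal D_\theta,\mathcal G_\theta\in\mathbb R^{[m,N]}$ and a constant matrix $P\in\mathbb R^{n\times N}$ such that
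$$P\,\mathrm{SOL}(\lambda\mathcal D_\theta-\mathcal G_\theta)=\mathrm{SOL}(\mathcal Q_\theta(\lambda))\qquad\text{for all }\theta\in\Omega,\ \lambda>0.\tag{2.1}$$
We denote by $N(m,n)$ the least such $N$ for the cube $\Omega_1$ of triples with all entries in $(-1,1)$.

Multiplying $\theta$ by a positive number does not change (1.1), so every instance can be placed in $\Omega_1$. The following is contained in [8, Propositions 3.2 and 3.3].

**Proposition 2.2.** *For $z=(u,v)\in\mathbb R^n\times\mathbb R^n$, the formulas*
$$(\lambda\mathcal D_\theta-\mathcal G_\theta)z^d=\begin{pmatrix}(\lambda\mathcal A+\mathcal B)u^d+\mathcal Cv^d\\(\lambda v_i^d-u_i^d)_{i\in J_n}\end{pmatrix},\qquad Pz=v$$
*define an affine linearization of dimension $2n$ on $\Theta$.*

Ling, He and Qi [9] also use $2n$ variables, in an optimization model for a related symmetric problem. For matrix polynomials without sign constraints, sharp bounds on the size of linearizations are due to De Terán and Dopico [4]. In the quadratic matrix case, a leading coefficient of low rank permits a size below $2n$ [5]. We know of no earlier reduction of a general TQEiCP to the same order and a dimension below $2n$, and of no earlier lower bound for such reductions.

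We need some standard facts, the first group from [1, 6] and the second from [7].

**Proposition 2.3.** *Let all sets, families and maps below be semialgebraic.*

(i) *A family of nonempty sets has a semialgebraic selection. A map on an analytic manifold is analytic on a dense open subset.*

(ii) *A map $f$ on $V\ne\emptyset$ has a fiber of dimension at least $\dim V-\dim f(V)$. The dimension of a finite union is the largest dimension of its members.*

(iii) *If $\dim V\ge k$, then the projection of $V$ on some $k$ coordinates has an interior point, and the complex Zariski closure of $V$ has dimension at least $k$.*

**Proposition 2.4.** *The following hold for irreducible complex varieties.*

(i) *Every component of a nonempty fiber of a morphism $X\to\mathbb C^\rho$ has dimension at least $\dim X-\rho$.*

(ii) *Closed subvarieties of $\mathbb P^k$ of dimensions $a,b$ with $a+b\ge k$ meet, and every component of their intersection has dimension at least $a+b-k$.*

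(iii) *If $Z$ is projective and $Z'\subset Z$ is a closed subset of codimension at least two, then every regular function on $Z\setminus Z'$ is constant.*

For (iii), one pulls the function back to the normalization of $Z$, where it extends to a global regular function.

## 3 Linearizations of Small Dimension

In this section $m\ge3$. The idea is to let several components of (1.1) share one auxiliary variable. Write $q_i(\lambda,x)=(\mathcal Q_\theta(\lambda)x^d)_i$, with the conventions $q_i=0$ and $x_i=0$ for $i>n$. Given $r\ge1$ and $\kappa>0$, put
$$z=(x,u,t)\in\mathbb R^n\times\mathbb R^r\times\mathbb R,\qquad \ell=|x|+|u|,\qquad w_k=\kappa(2rd\,u_k-\ell).$$
We call a function *admissible* if it equals $\lambda f(z)-g(z)$, where $f,g$ are forms of degree $d$ with coefficients affine in $\theta$. The next lemma lets us use the linear forms $w_k$ as auxiliary variables without sign constraints.

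**Lemma 3.1.** *For $k\in J_r$, let $e_k\in J_d$ and let $\varphi_k(\lambda,x)$ be a function, possibly depending on $\theta$, such that*
$$-\kappa|x|^{e_k}\le\varphi_k(\lambda,x)\le\kappa|x|^{e_k}\qquad(\theta\in\Omega_1,\ \lambda>0,\ x\ge0).\tag{3.1}$$
*Let $\omega_1,\dots,\omega_n,\psi_1,\dots,\psi_r$ be admissible. Suppose that whenever $\lambda>0$, $z\ge0$ and $\lambda t=\ell>0$:*

(i) *each $\psi_k$ is a positive multiple of $w_k\ell^{e_k-1}-\varphi_k$;*

(ii) *if all $\psi_k$ vanish, then each $\omega_i$ is a positive multiple of $q_i$.*

*Define $\mathcal D_\theta,\mathcal G_\theta$ by*
$$(\lambda\mathcal D_\theta-\mathcal G_\theta)z^d=\big(\omega,\ \psi,\ (\lambda t-\ell)(\ell+t)^{d-1}\big).$$
*Then, for $\theta\in\Omega_1$ and $\lambda>0$, the map $z\mapsto x$ is a bijection from $\mathrm{SOL}(\lambda\mathcal D_\theta-\mathcal G_\theta)$ to $\mathrm{SOL}(\mathcal Q_\theta(\lambda))$. In particular, $N(m,n)\le n+r+1$. Every other solution of this TEiCP has $\lambda=0$, $x=0$ and $u=0$.*

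*Proof.* Let $z\in\mathrm{SOL}(\lambda\mathcal D_\theta-\mathcal G_\theta)$. The last component gives $\lambda t\ge\ell$. If $t=0$, then $z=0$, which is excluded. Hence $t>0$, and complementarity gives $\lambda t=\ell$. This proves the assertion for $\lambda\le0$.

Let $\lambda>0$, so that $\ell>0$. If $u_k>0$, then $\psi_k=0$. If $u_k=0$, then
$$w_k\ell^{e_k-1}-\varphi_k=-\kappa\ell^{e_k}-\varphi_k\le0$$
by (3.1), and $\psi_k\ge0$ again forces $\psi_k=0$. By (i), these equations are equivalent to
$$u_k=U_k(\ell):=\frac{\ell+\kappa^{-1}\varphi_k(\lambda,x)\ell^{1-e_k}}{2rd}.\tag{3.2}$$
If $x=0$, then (3.1) and (3.2) give $\ell=|u|=\ell/(2d)$, a contradiction. So $x\ne0$, and (ii) gives $x\in\mathrm{SOL}(\mathcal Q_\theta(\lambda))$.

Conversely, fix $x\in\mathrm{SOL}(\mathcal Q_\theta(\lambda))$. On $[|x|,\infty)$ we have $U_k\ge0$ and $U_k'\le e_k/(2rd)\le1/(2r)$. The function $\ell-|x|-\sum_kU_k(\ell)$ is therefore nonpositive at $\ell=|x|$ and has derivative at least $1/2$. It has exactly one zero on this interval. That zero, together with (3.2) and $t=\ell/\lambda$, gives the unique solution $z$ over $x$. □

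**Theorem 3.2.** *If $m\ge3$, then $N(m,n)\le\lceil3n/2\rceil+1$.*

*Proof.* Let $r=\lceil n/2\rceil$. For $k\in J_r$, put $e_k=d$ and
$$R_k=(\lambda+2)q_{2k-1}(-1,x)-(\lambda+1)q_{2k}(-2,x),\qquad \varphi_k=\frac{\lambda R_k}{(\lambda+1)(\lambda+2)}.$$
For $\theta\in\Omega_1$ and $x\ge0$, the absolute values of $q_i(-1,x)$ and $q_i(-2,x)$ are at most $3|x|^d$ and $7|x|^d$. So (3.1) holds with $\kappa=10$. Define
$$\begin{aligned}
\psi_k&=w_k(\lambda\ell+3\ell+2t)\ell^{d-2}-R_k,\\
\omega_{2k-1}&=\frac{q_{2k-1}-R_k}{\lambda+1}+w_k(\ell+2t)\ell^{d-2},\\
\omega_{2k}&=\frac{q_{2k}-R_k}{\lambda+2}+w_k(\ell+t)\ell^{d-2},
\end{aligned}$$
omitting $\omega_{n+1}$ if $n$ is odd. The two numerators vanish at $\lambda=-1$ and $\lambda=-2$, respectively. Since $d\ge2$, all these functions are admissible.

When $\lambda t=\ell$, we have
$$\psi_k=\frac{(\lambda+1)(\lambda+2)}{\lambda}\,(w_k\ell^{d-1}-\varphi_k),$$
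$$(\lambda+1)\omega_{2k-1}=q_{2k-1}+\psi_k,\qquad(\lambda+2)\omega_{2k}=q_{2k}+\psi_k.$$
Hence Lemma 3.1 applies. □

The following example shows one variable serving two components.

**Example 3.3.** Let $m=3$, $n=2$ and $q_i=\frac12(\lambda^2-1)x_i^2$. Then $w=10(4u-\ell)$ and
$$\begin{aligned}
\omega_1&=\tfrac12(\lambda-1)x_1^2+\tfrac32x_2^2+w(\ell+2t),\\
\omega_2&=\tfrac12(\lambda+1)x_2^2+w(\ell+t),\\
\psi&=\tfrac32(\lambda+1)x_2^2+w(\lambda\ell+3\ell+2t).
\end{aligned}$$
At the eigenvalue $\lambda=1$ we have $t=\ell$, and the single equation $w\ell=-x_2^2/2$ makes all three functions vanish.

A function affine in $\lambda$ can interpolate only two arbitrary values. To share a variable among $s\ge3$ components, we interpolate modulo suitable forms. The basis in the next proof is the one used in Chung–Yao interpolation [3].

**Lemma 3.4.** *Let $s\ge3$ and $\Lambda_j=j^2X_1-jX_2+X_3$ for $j\in J_s$. For each $i\in J_s$ and each form $F(X_1,X_2,X_3)$ of degree $s-2$, there are forms $f,g$ of degree $s-2$ such that*
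$$f-jg\equiv\delta_{ij}F\pmod{\Lambda_j}\qquad(j\in J_s),$$
*where $\delta_{ij}$ is the Kronecker symbol.*

*Proof.* Any three of the $\Lambda_j$ are linearly independent. For a two-element set $I\subset J_s$, let $\Pi_I=\prod_{j\notin I}\Lambda_j$. At a nontrivial common zero of the two forms indexed by $I$, the product $\Pi_I$ is nonzero and all the other products vanish. Thus these $\binom s2$ products are independent, and they form a basis of the forms of degree $s-2$.

It suffices to treat $F=\Pi_I$. Choose numbers $a,b$ with $a-jb=\delta_{ij}$ for both $j\in I$, and take $f=aF$ and $g=bF$. For $j\notin I$, both sides of the congruence are divisible by $\Lambda_j$. □

**Theorem 3.5.** *If $s\ge3$ is an integer and $m\ge ns^2$, then*
$$N(m,n)\le n+\lceil n/3\rceil+\lceil n/s\rceil+1.$$

*Proof.* Let $r_1=\lceil n/3\rceil$, $r_2=\lceil n/s\rceil$ and $r=r_1+r_2$. Put
$$\gamma_k(\lambda,x)=\lambda^2x_{3k-2}^s+\lambda x_{3k-1}^s+x_{3k}^s\qquad(k\in J_{r_1}).$$
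We claim that any forms $F_1,\dots,F_s$ of degree $d$ in $x$ can be written as
$$F_j=f-jg+\sum_{k=1}^{r_1}h_{jk}\,\gamma_k(-j,x)\qquad(j\in J_s),\tag{3.3}$$
where the forms $f,g$ have degree $d$, the forms $h_{jk}$ have degree $d-s$, and all depend linearly on $(F_1,\dots,F_s)$.

By linearity, we may assume that one $F_i$ is a monomial and the others are zero. Since $d\ge ns(s-2)$, this monomial has a factor $(x_a^s)^{s-2}$. Apply Lemma 3.4 to that factor, with $X=(x_{3k-2}^s,x_{3k-1}^s,x_{3k}^s)$ and $k=\lceil a/3\rceil$. Multiplying by the remaining factor proves (3.3).

For each $\nu\in J_{r_2}$, apply (3.3) to $F_j=q_i(-j,x)$, where $i=(\nu-1)s+j$. Put $R_\nu=f+\lambda g$ and index the resulting multipliers as $h_{ik}$. The polynomial $q_i-R_\nu-\sum_kh_{ik}\gamma_k$ has degree at most two in $\lambda$ and vanishes at $\lambda=-j$. Hence
$$q_i=(\lambda+j)\sigma_i+R_\nu+\sum_{k=1}^{r_1}h_{ik}\gamma_k\tag{3.4}$$
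with $\sigma_i$ admissible.

Let $\pi=\prod_{j=1}^s(\lambda+j)$ and $\pi_j=\pi/(\lambda+j)$. Set
$$\varphi_k=\frac{\lambda^{s-2}\gamma_k}{\pi},\quad e_k=s\quad(k\in J_{r_1}),\qquad\varphi_{r_1+\nu}=\frac{\lambda^{s-1}R_\nu}{\pi},\quad e_{r_1+\nu}=d\quad(\nu\in J_{r_2}).$$
We have $0<\lambda^a/\pi\le1$ for $\lambda>0$ and $a=0,\dots,s$. So (3.1) holds for some $\kappa$ independent of $\theta$.

For a polynomial $\chi=\sum_{a=0}^s\chi_a\lambda^a$, write
$$[\chi]=\chi_s\lambda\ell^{s-1}+\sum_{a=0}^{s-1}\chi_a\ell^at^{s-1-a}.$$
This is affine in $\lambda$ and homogeneous of degree $s-1$ in $z$. When $\lambda t=\ell$, it equals $\lambda^{1-s}\chi\,\ell^{s-1}$. Since $d\ge s+1$, the following functions are admissible:
$$\begin{aligned}
\psi_k&=w_k[\pi]\ell^{d-s}-(\lambda\ell x_{3k-2}^s+\ell x_{3k-1}^s+tx_{3k}^s)\ell^{d-s-1},\\
\psi_{r_1+\nu}&=w_{r_1+\nu}[\pi]\ell^{d-s}-R_\nu,\\
\omega_i&=\sigma_i+w_{r_1+\nu}[\pi_j]\ell^{d-s}+\sum_{k=1}^{r_1}h_{ik}w_k[\lambda\pi_j],
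\end{aligned}$$
where $i=(\nu-1)s+j\le n$. When $\lambda t=\ell$, substitution gives
$$\psi_k=\lambda^{1-s}\pi\,\ell^{d-e_k}(w_k\ell^{e_k-1}-\varphi_k)\qquad\text{for all }k\in J_r.$$
If these all vanish, then (3.4) gives $\omega_i=q_i/(\lambda+j)$. Lemma 3.1 completes the proof. □

**Remark 3.6.** (i) The requirement that the order be kept is essential. At order $m+1$, dimension $n+1$ suffices, by using the components $|x|(\lambda\mathcal A+\mathcal B)x^d+t\,\mathcal Cx^d$ and $(\lambda t-|x|)(|x|+t)^d$.

(ii) In Proposition 2.2, strict copositivity of $\mathcal A$ passes to $\mathcal D_\theta$, and [8] uses this to prove existence of solutions. We do not claim this property for the smaller linearizations.

## 4 Lower Bounds

Let $\mathcal I$ be the tensor with $\mathcal Ix^d=(x_i^d)_{i\in J_n}$, and let $\theta_*=\frac12(\mathcal I,0,-\mathcal I)\in\Omega_1$. Throughout this section we fix an affine linearization of dimension $N$ on an arbitrarily small open ball $\Omega$ around $\theta_*$. All triples near $\theta_*$ have $\mathcal A$ and $-\mathcal C$ strictly copositive. The lower bounds therefore apply even to linearizations that work only under the assumptions of the existence theorem [8, Theorem 3.7].

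Identify $\Theta$ with $\mathbb R^p$, where $p=3n^m$, and define matrices $L$ and $E$ by
$$(\lambda\mathcal D_\theta-\mathcal G_\theta)z^d=(\lambda\mathcal D_0-\mathcal G_0)z^d+L(\lambda,z)\theta,\qquad\mathcal Q_\theta(\lambda)x^d=E(\lambda,x)\theta.$$
The entries of $L$ are affine in $\lambda$ and homogeneous of degree $d$ in $z$. The matrix $E(\lambda,x)$ has rank $n$ whenever $x\ne0$.

For distinct real numbers $\lambda_1,\lambda_2,\lambda_3$, put $c_j=\prod_{k\ne j}(\lambda_j-\lambda_k)^{-1}$. Since $L$ is affine in $\lambda$,
$$\sum_{j=1}^3c_jL(\lambda_j,z)=0.\tag{4.1}$$
For $\mathcal T\in\mathbb R^{[m,n]}$, let $\theta(\mathcal T)$ be the triple of coefficients of $(\lambda-\lambda_2)(\lambda-\lambda_3)\mathcal T$. Then, for all $x,y_1,y_2,y_3\in\mathbb C^n$,
$$\sum_{j=1}^3c_jy_j^TE(\lambda_j,x)\,\theta(\mathcal T)=y_1^T\mathcal Tx^d.\tag{4.2}$$
Both tensor lower bounds come from comparing (4.1) with (4.2).

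Consider the set
$$\Gamma=\{(\theta,\lambda,x):\ \theta\in\Omega,\ \lambda>0,\ x>0,\ E(\lambda,x)\theta=0\}.$$
It contains $(\theta_*,1,\mathbf 1_n)$, and it is an open subset of a vector bundle of rank $p-n$ over $\{\lambda>0,\ x>0\}$. Hence its projection to $(\lambda,x)$ is an open map. In particular, (2.1) shows that $P$ has rank $n$.

**Lemma 4.1.** *Let $(\theta,\lambda,x)\in\Gamma$, and choose $z\in\mathrm{SOL}(\lambda\mathcal D_\theta-\mathcal G_\theta)$ with $Pz=x$. Let $I$ index the zero components of $(\lambda\mathcal D_\theta-\mathcal G_\theta)z^d$, and let $L_I$ consist of the corresponding rows of $L$. Then the row space of $L_I(\lambda,z)$ contains that of $E(\lambda,x)$.*

*Proof.* Suppose $L_I(\lambda,z)\vartheta=0$, and replace $\theta$ by $\theta+\varepsilon\vartheta$ with $\varepsilon$ small. The components in $I$ remain zero and the others remain positive, so $z$ is still a solution. By (2.1), $x\in\mathrm{SOL}(\mathcal Q_{\theta+\varepsilon\vartheta}(\lambda))$. Since $x>0$, this gives $E(\lambda,x)\vartheta=0$. □

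**Theorem 4.2.** *Every affine linearization on a neighborhood of $\theta_*$ has dimension $N\ge\frac32n-n^{1-1/m}$.*

*Proof.* Let $\delta=3n-2N$. We may assume $\delta\ge1$. Since $N\ge n$, we have $\delta\le n\le N$.

Choose distinct $\lambda_1,\lambda_2,\lambda_3$ near $1$ and an open ball $V$ around $\mathbf 1_n$ such that every $(\lambda_j,x)$ with $x\in V$ lies in the projection of $\Gamma$. By Lemma 4.1 and Proposition 2.3(i), there are semialgebraic maps $z_j:V\to\mathbb R^N$ such that
$$Pz_j(x)=x,\qquad E(\lambda_j,x)=H_j(x)L(\lambda_j,z_j(x))\tag{4.3}$$
for some matrices $H_j(x)\in\mathbb R^{n\times N}$, necessarily of rank $n$.

The map $(z_2-z_1,z_3-z_1)$ takes values in $(\ker P)^2$, which has dimension $n-\delta$. So it has a constant value $(v_2,v_3)$ on a semialgebraic set $V'\subseteq V$ with $\dim V'\ge\delta$. Put $v_1=0$ and
$$M(z)=\sum_{j=1}^3c_jL(\lambda_j,z+v_j).$$
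By (4.1), $M$ has degree at most $d-1$ in $z$. Let $W$ be the span of the linear functionals $\mathcal T\mapsto\mu\,\theta(\mathcal T)$, where $\mu$ runs over the rows of the coefficient matrices of $M$. Then
$$\dim W\le N\binom{N+d-1}{d-1}=d\binom{N+d-1}{d}.\tag{4.4}$$

Fix $x\in V'$. The row spaces of the three matrices $H_j(x)$ have an intersection of dimension at least $3n-2N=\delta$. For $\eta^T$ in this intersection, write $\eta^T=y_j^TH_j(x)$. By (4.2) and (4.3),
$$\eta^TM(z_1(x))\,\theta(\mathcal T)=y_1^T\mathcal Tx^d.$$
Identify the functional $\mathcal T\mapsto y^T\mathcal Tx^d$ with $y\otimes x^{\otimes d}$. As $\eta\mapsto y_1$ is linear and injective, the space
$$Y_x=\{y\in\mathbb R^n:\ y\otimes x^{\otimes d}\in W\}$$
has dimension at least $\delta$.

Each $Y_x$ projects onto $\mathbb R^J$ for some $\delta$-element set $J\subseteq J_n$. By Proposition 2.3(ii), one set $J$ works on a semialgebraic subset $V''\subseteq V'$ of dimension at least $\delta$. Projecting the first tensor factor to $\mathbb R^J$ maps $W$ onto a space containing
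$$\mathbb R^J\otimes\operatorname{span}\{x^{\otimes d}:x\in V''\}.$$
By Proposition 2.3(iii), the monomials of degree $d$ in some $\delta$ coordinates are linearly independent on $V''$. Therefore $\dim W\ge\delta\binom{\delta+d-1}{d}$. Together with (4.4), this yields
$$d\ge\delta\prod_{i=0}^{d-1}\frac{\delta+i}{N+i}\ge\frac{\delta^m}{N^{m-1}}.$$
Finally, $d\le(4/3)^m$ and $N<3n/2$ give $\delta\le2n^{1-1/m}$. □

The bound above weakens as $m$ grows. The next one is independent of $m$.

**Theorem 4.3.** *If $n\ge5$, every affine linearization on a neighborhood of $\theta_*$ has dimension $N\ge\frac43n+1$.*

*Proof.* Suppose that $3N\le4n+2$. Since $n\ge5$,
$$2N<3n,\qquad N-n\le n-2.\tag{4.5}$$

*Step 1: a variety of lifted solutions.* The slice of $\Gamma$ on which $|x|=1$ is an analytic manifold of dimension $p$. On it, select semialgebraically a vector $z$ as in Lemma 4.1. There is a nonempty connected open semialgebraic subset $U$ on which $z$ is analytic and the index set $I$ is constant.

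Let $\rho\le N$ be the largest rank of $L_I(\lambda,z)$ on $U$. After shrinking $U$, a fixed set of $\rho$ rows of $L_I$ is independent throughout $U$. Call this submatrix $L'$. By Lemma 4.1, on $U$ we have
$$\operatorname{rank}\begin{pmatrix}L'(\lambda,z)\\E(\lambda,Pz)\end{pmatrix}\le\rho.\tag{4.6}$$

Let $X\subseteq\mathbb P^1\times\mathbb P^{N-1}$ be the complex Zariski closure of the image of $U$ under the map $(\lambda,[z])$. It is irreducible, because $U$ is connected and the map is analytic. An image point determines $\lambda$, $z$ and $x$, since $x=Pz$ and $|x|=1$. It also imposes $\rho$ independent affine equations on $\theta$. The fibers thus have dimension at most $p-\rho$, and Proposition 2.3 gives $\dim X\ge\rho$.

We use coordinates $\lambda=\alpha/\beta$ on $\mathbb P^1$, and homogenize $L'$ and $E$ to degrees one and two in $(\alpha,\beta)$. Then (4.6) holds on all of $X$, and $E$ has rank $n$ wherever $Pz\ne0$.

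*Step 2: fixing a combination of rows.* Let $X^\circ$ be the open subset of $X$ where $\beta\ne0$, $Pz\ne0$ and $\operatorname{rank}L'=\rho$. It contains the image of $U$. For $\xi\in X^\circ$, put
$$K_\xi=\{\eta\in\mathbb C^\rho:\ \eta^TL'\text{ lies in the row space of }E\text{ at }\xi\}.$$
By (4.6), $\dim K_\xi=n$. These spaces form a vector bundle over $X^\circ$, whose total space is irreducible of dimension at least $\rho+n$.

Fix $\xi\in X^\circ$, with first coordinate $\lambda_\xi$, and fix $0\ne\eta\in K_\xi$. Apply Proposition 2.4(i) to the projection of the bundle to $\mathbb C^\rho$, and take the closure of a fiber component through $(\xi,\eta)$. This gives an irreducible closed set $Z\subseteq X$, containing $\xi$, such that $\dim Z\ge n$ and
$$\operatorname{rank}\begin{pmatrix}\eta^TL'\\E\end{pmatrix}\le n\quad\text{on }Z.$$

*Step 3: $\lambda$ is constant on $Z$.* On $Z^\circ=Z\cap\{Pz\ne0\}$, there is a unique $y\in\mathbb C^n$ with $\eta^TL'=y^TE$. It is given locally by Cramer's rule, and it is homogeneous of degree $-1$ in $(\alpha,\beta)$ and degree $0$ in $z$. Hence $\alpha y$ and $\beta y$ are regular maps on $Z^\circ$.

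The set $Z\setminus Z^\circ$ lies in $\mathbb P^1\times\mathbb P(\ker P)$, so its dimension is at most $N-n\le n-2$. By Proposition 2.4(iii), $\alpha y$ and $\beta y$ are constant. At $\xi$ we have $\beta y\ne0$, because $\eta\ne0$ and the rows of $L'$ are independent. It follows that $\alpha=\lambda_\xi\beta$ on $Z$.

Thus $Z=\{\lambda_\xi\}\times Z_\xi$, where $Z_\xi\subseteq\mathbb P^{N-1}$ is closed and irreducible of dimension at least $n$. Moreover, there is a constant vector $y_\xi\ne0$ such that
$$\eta^TL'(\lambda_\xi,z)=y_\xi^TE(\lambda_\xi,Pz)\qquad\text{for all }[z]\in Z_\xi.\tag{4.7}$$

*Step 4: three values of $\lambda$.* The function $\lambda$ is open on $U$, so the image of $U$ contains points $\xi_1,\xi_2,\xi_3$ with distinct real first coordinates $\lambda_1,\lambda_2,\lambda_3$. By (4.5), $3n-2\rho>0$. Hence the spaces $K_{\xi_j}$ contain a common vector $\eta\ne0$. Apply Steps 2 and 3 to each $\xi_j$ with this $\eta$.

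By Proposition 2.4(ii), $Z_{\xi_1}\cap Z_{\xi_2}\cap Z_{\xi_3}$ is nonempty and has dimension at least $3n-2(N-1)$. For $[z]$ in this intersection, (4.1), (4.2) and (4.7) give
$$y_{\xi_1}^T\mathcal T(Pz)^d=0\qquad\text{for all }\mathcal T\in\mathbb R^{[m,n]}.$$
Since $y_{\xi_1}\ne0$, this forces $Pz=0$. The intersection therefore lies in $\mathbb P(\ker P)$, and
$$3n-2(N-1)\le N-n-1.$$
Hence $3N\ge4n+3$, a contradiction. □

For matrices, we adapt the classical comparison of the degrees of two determinants. Some care is needed because the linear pencil may be singular.

**Proposition 4.4.** *If $m=2$, every affine linearization on a neighborhood of $\theta_*$ has dimension $N\ge2n$.*

*Proof.* Let $\mathbb F$ be the countable field generated by the coefficients of the two affine maps. For small $\varepsilon>0$, the triple $\frac12(\mathcal I,0,-\mathcal I-\varepsilon\mathbf 1_n\mathbf 1_n^T)$ lies in $\Omega$. The determinant of its quadratic pencil has the simple root $\sqrt{1+n\varepsilon}$, with kernel vector $\mathbf 1_n$. Choose a nearby $\theta\in\Omega$ whose entries are algebraically independent over $\mathbb F$. Then $\det\mathcal Q_\theta$ has a root $\lambda_0>0$ with a positive kernel vector.

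As a polynomial in $\lambda$ and all the matrix entries, $\det(\lambda^2A+\lambda B+C)$ is irreducible: the invertible substitution $C\mapsto C-\lambda^2A-\lambda B$ turns it into $\det C$. By Gauss's lemma, $\lambda_0$ has degree $2n$ over $\mathbb F(\theta)$.

Every eigenvalue of (1.1) is a root of a principal minor of $\mathcal Q_\theta$, and these minors are nonzero polynomials. By (2.1), the linearization has only finitely many positive eigenvalues.

Take $z\in\mathrm{SOL}(\lambda_0\mathcal D_\theta-\mathcal G_\theta)$. Let $J$ be its support, and let $I\supseteq J$ index the zero components of $(\lambda_0\mathcal D_\theta-\mathcal G_\theta)z$. Suppose that the $I\times J$ submatrix of $\lambda\mathcal D_\theta-\mathcal G_\theta$ attained its largest rank at $\lambda_0$. Its kernel would then vary continuously near $\lambda_0$, so $z$ could be perturbed to a solution for every nearby $\lambda$. This contradicts finiteness.

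Hence $\lambda_0$ is a root of a minor that is not identically zero. This minor has coefficients in $\mathbb F(\theta)$ and degree at most $N$, so $N\ge2n$. □

**Corollary 4.5.** *The relations (1.3)–(1.5) hold. Moreover, as $n\to\infty$,*
$$\frac{N(m,n)}n\to\frac32\quad\text{if }3\le m=o(\log n),\qquad\frac{N(m,n)}n\to\frac43\quad\text{if }\frac mn\to\infty.$$

*Proof.* Propositions 2.2 and 4.4 give (1.3). Theorems 3.2 and 4.2 give (1.4) and the first limit. Theorems 3.5 and 4.3 give (1.5) with $s=n$, and the second limit with $s=\lfloor\sqrt{m/n}\rfloor$. □

## 5 Conclusions

We have measured how far the $2n$-dimensional reduction of [8] can be improved among affine linearizations of the same order. It is optimal for matrices. For every fixed order $m\ge3$, two components can share an auxiliary variable, and the resulting factor $3/2$ is asymptotically optimal. Over all orders the best factor is $4/3$, and for $n\ge5$ and $m\ge n^3$ our upper and lower bounds differ by one.

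We have not determined the asymptotic factor for orders between about $\log n$ and $n$. Our lower bounds also do not cover reductions that depend nonlinearly on the data or recover eigenvectors by other maps.
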